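# Tight Rates for Nesterov Smoothing on Well-Conditioned Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing with continuation minimizes a nonsmooth regularized risk at rate $O(1/T^2)$ on strongly convex problems and $O(1/T)$ on general convex problems. These rates are optimal when the data matrix may be ill-conditioned. When it is well-conditioned, the known lower bounds do not apply, and multiplier methods converge linearly on strongly convex problems. In this paper, we determine how fast smoothing can be in this case. The optimal rates are the squares of the known ones, namely $\Theta(1/T^4)$ and $\Theta(1/T^2)$. The lower bounds hold for every condition number above one, and for every randomized algorithm that queries values and gradients of the smoothed losses with adaptively chosen smoothing parameters. Smoothing therefore needs exponentially more queries than multiplier methods. The upper bounds come from a continuation algorithm whose proximal weights grow and whose stages shrink. For condition numbers of at least two, the bounds agree up to universal constants, including their dependence on the sample size.

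## Introduction

Many learning problems minimize an average of nonsmooth losses plus a regularizer. Nesterov (2005) showed that a loss given as a maximum can be replaced by a smooth approximation, whose accuracy is controlled by a parameter $\gamma$. Continuation lowers $\gamma$ in stages and starts each stage from the previous solution (Becker, Bobin, and Candès 2011).

Zheng, Zhang, and Kwok (2016) analyzed the whole continuation process. With an accelerated solver, their CNS algorithm has error $O(1/T^2)$ on strongly convex problems and $O(1/T)$ on general convex problems. Closely related reductions give the optimal dependence on the sample size (Allen-Zhu and Hazan 2016; Allen-Zhu 2018a). Matching lower bounds are known for proximal oracles (Woodworth and Srebro 2016) and for matrix-vector oracles (Ouyang and Xu 2021).

However, those bounds place no restriction on conditioning. They also cover multiplier methods, which converge linearly when the data matrix has full row rank and the regularizer is a ridge penalty. They therefore cannot tell whether smoothing itself is an obstacle on such problems. CNS is no faster there, but another schedule, or extrapolation in $\gamma$, might be.

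In this paper, we show that the rates of CNS can be squared on well-conditioned problems, and that no algorithm based on the smoothed losses can do better. The obstacle is the fixed center of the smoothing term. It is present even for a square data matrix whose singular values all lie in $[0.99,1]$. Our algorithm also applies to the hinge and absolute losses with $\ell_1$ or elastic-net regularization, with a constant that depends on the data. All proofs are in the appendix.

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For a closed convex $F$, $\mathrm{prox}_F(c)=\arg\min_x F(x)+\frac12\|x-c\|^2$. Constants hidden by $O$, $\Omega$ and $\Theta$ in the theorems are universal.

## Related Work

We study the problem

$$\min_{x\in\mathbb R^d}P(x)\equiv\frac1n\sum_{i=1}^nf_i(x)+r(x),\qquad f_i(x)=\max_{u\in\mathcal U}\,[\langle A_ix,u\rangle-Q_i(u)].\tag{1}$$

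Here $\mathcal U\subset\mathbb R^p$ is compact and convex with $\|u\|\le G$ on $\mathcal U$. Each $Q_i$ is continuous and convex, and $\|A_i\|\le1$. The regularizer $r$ is proper, closed and convex, with an available proximal operator. This is the setting of CNS without an additional smooth term in the loss. We write $x^*$ for a minimizer. Nesterov's approximation with the Euclidean prox-function is

$$\tilde f_{i,\gamma}(x)=\max_{u\in\mathcal U}\Big[\langle A_ix,u\rangle-Q_i(u)-\frac\gamma2\|u\|^2\Big].\tag{2}$$

Its gradient is $A_i^Tu$, where $u$ is the maximizer. This gradient has norm at most $G$ and is $1/\gamma$-Lipschitz. The smoothed objective $\tilde P_\gamma=\frac1n\sum_i\tilde f_{i,\gamma}+r$ satisfies

$$P-\gamma G^2/2\le\tilde P_\gamma\le P.\tag{3}$$

Several works speed up smoothing under extra assumptions. Xu et al. (2016) use error bounds, which under strong convexity give $1/T^2$ up to logarithms. Bach (2021) applies Richardson extrapolation to polyhedral functions as $\gamma\to0$.

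Closest to our upper bound is the work of Li, Grigas, and Atamtürk (2022) on strongly convex problems with linear constraints. They bound the movement of the penalized solution and reach distance $1/T^2$ from the optimum, up to logarithms. For a nonsmooth objective, that distance alone gives error $1/T^2$ rather than $1/T^4$. We close this gap with geometrically increasing proximal weights, a device used by Allen-Zhu (2018b) to make gradients small and by Feldman, Koren, and Talwar (2020) for private optimization.

Our lower bound builds on the maximum of signed coordinates (Nemirovsky and Yudin 1983) and on the locality of its smoothing (Guzmán and Nemirovski 2015). Loginov et al. (2026) use random additive shifts so that a query reveals only a few coordinates on average. These shifts are tuned to one smoothing scale. We use multiplicative perturbations, which hide information at every scale and keep the matrix well-conditioned.

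## Nesterov Smoothing on Well-Conditioned Problems

A *smoothing algorithm* is a possibly randomized procedure that knows everything about (1) except the matrices $A_i$. It makes at most $T$ adaptive queries $(i,x,\gamma)$, with any $x\in\mathbb R^d$ and $\gamma>0$. Each query returns $\tilde f_{i,\gamma}(x)$ and $\nabla\tilde f_{i,\gamma}(x)$. The algorithm then outputs any point $\hat x$. This covers CNS with any batch or stochastic gradient solver. We assume $T\ge n$, and write $N=T/n$ for the number of passes.

Let $A\in\mathbb R^{np\times d}$ be the matrix obtained by stacking $A_1,\dots,A_n$.

**Definition 1.** Problem (1) is *$\kappa$-conditioned* if $AA^T\succeq\kappa^{-2}I$ and $r(x)=\frac\mu2\|x\|^2+\langle b,x\rangle$ for some $\mu\ge0$ and $b\in\mathbb R^d$.

For $\mu>0$, these problems are easy if the center of the quadratic in (2) may move. Take $\gamma=L/(n\mu)$ with $L\ge\|A\|^2$, and iterate

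$$x^t=-\frac1\mu\Big(b+\frac1nA^Tu^t\Big),\qquad u_i^{t+1}=\arg\max_{u\in\mathcal U}\Big[\langle A_ix^t,u\rangle-Q_i(u)-\frac\gamma2\|u-u_i^t\|^2\Big].\tag{4}$$

This is a classical multiplier method (Tseng 1991). The update of $u$ is a proximal map applied after an affine map with linear part $I-AA^T/L$. Each pass thus contracts by the factor $1-1/(\kappa^2L)$.

In contrast, CNS gains nothing from good conditioning. Consider $P(x)=|x|+\frac\mu2x^2-\frac x2$, for which $\kappa=1$. The exact minimizer of stage $s$ has error of order $\gamma_s$. The accelerated schedules of CNS keep $\gamma_s\ge\gamma_1/T^2$ in the strongly convex case and $\gamma_s\ge\gamma_1/T$ in the general convex case.

Our algorithm needs only the following property, which says that smoothing moves proximal points by $O(\gamma)$.

**Assumption 1.** For some $\kappa\ge1$ and $\Lambda=\kappa\sqrt n\,G$,
$$\|\mathrm{prox}_{\tilde P_\gamma/\lambda}(c)-\mathrm{prox}_{P/\lambda}(c)\|\le\Lambda\gamma\qquad\text{for all }c\in\mathbb R^d\text{ and }\gamma,\lambda>0.$$

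**Lemma 1.** *Assumption 1 holds in each of the following cases.*

1. *The problem is $\kappa$-conditioned.*
2. *$p=1$, $r(x)=\sum_jr_j(x_j)$, and $\kappa\ge1$ bounds $\|A'^{-1}\|$ for every nonsingular square submatrix $A'$ of $A$.*

The second case has no rank condition. It includes all loss and regularizer pairs in the experiments of Zheng, Zhang, and Kwok (2016), although its $\kappa$ can be very large.

As in CNS, each stage calls a solver $\mathcal M$. We use $a=1$ for non-accelerated solvers and $a=2$ for accelerated ones.

**Assumption 2.** Let $H=\tilde P_\gamma+\frac\lambda2\|\cdot-c\|^2$ have minimizer $x_H$. Given an integer $K\ge1$ and started at $c$, $\mathcal M$ makes $O(nK)$ queries and returns $x$ with
$$\mathbb EH(x)-H(x_H)\le\frac{C_0}{K^a}\Big(H(c)-H(x_H)+\frac{\|c-x_H\|^2}{n\gamma}\Big),$$
where $C_0\ge1$ is a universal constant.

This is the published guarantee, without strong convexity, of SAGA for $a=1$ (Defazio, Bach, and Lacoste-Julien 2014) and of Katyusha$^{\rm ns}$ for $a=2$ (Allen-Zhu 2018a, Section 4).

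The first stage starts from the output of a standard stochastic proximal gradient method.

**Lemma 2.** *Suppose $\mathbb E\|x_0-x^*\|^2\le R^2$. With $T_0\ge1$ queries, one can compute $\tilde x_0$ such that $\mathbb EP(\tilde x_0)-P(x^*)\le4GR/\sqrt{T_0}$ and $\mathbb E\|\tilde x_0-x^*\|^2\le7R^2$.*

We call the resulting procedure RCS (Reversed Continuation Schedule). CNS lengthens its stages and, on general convex problems, weakens its added quadratic term. RCS does the opposite in both respects.

> **Algorithm 1** RCS.
>
> 1. **Input:** starting point $x_0$, distance bound $R$, number of stages $S$.
> 2. Compute $\tilde x_0$ by Lemma 2 with $T_0=n$.
> 3. Set $\gamma_1=R/(2\Lambda)$ and $\lambda_1=2^{1-S}\Lambda/(nR)$.
> 4. **For** $s=1,\dots,S$:
>    - Let $H_s=\tilde P_{\gamma_s}+\frac{\lambda_s}2\|\cdot-\tilde x_{s-1}\|^2$.
>    - Obtain $\tilde x_s$ by running $\mathcal M$ on $H_s$ from $\tilde x_{s-1}$, with $K_s=\lceil(2500\,C_0\,2^{S-s})^{1/a}\rceil$.
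>    - Set $\gamma_{s+1}=\gamma_s/4$ and $\lambda_{s+1}=8\lambda_s$.
> 5. **Output:** $\tilde x_S$.

The first stage uses heavy smoothing. Its output may have a poor objective value, but it lies near a point with a very good one. Each later stage only has to move a distance of order $\Lambda\gamma_s$. It can therefore use a large proximal weight, which makes it cheap.

### Strongly Convex Objectives

**Theorem 1.** *Let $G,\mu>0$, $\kappa>1$ and $T\ge n\ge1$. For every smoothing algorithm, there is a $\kappa$-conditioned problem with these parameters, with $d\le14T$ and with $A$ square and $\|A\|\le1$, on which*
$$\mathbb EP(\hat x)-P(x^*)=\Omega\left(\frac{G^2}{\mu n}\min\left\{\frac1{N^2},\frac{(\kappa-1)^2}{N^4}\right\}\right).$$

For fixed $\kappa>1$, smoothing thus needs $\Omega(\epsilon^{-1/4})$ passes to reach error $\epsilon$, whereas (4) needs $O(\log(1/\epsilon))$. The condition $\kappa>1$ is necessary. If $\kappa=1$, then $AA^T=I$, and the first pass of (4) from $u^0=0$ with $L=1$ is exact. That pass uses only gradients of (2).

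The bound is attained by restarting RCS.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $r$ is $\mu$-strongly convex. Then a smoothing algorithm achieves*
$$\mathbb EP(\hat x)-P(x^*)=O\left(\frac{G^2}{\mu n}\cdot\frac{\kappa^2}{N^{2a}}\right).$$

In particular, a non-accelerated solver now gives the exponent that CNS obtains with acceleration.

### General Convex Objectives

Here the algorithm knows a bound $R$ on the norm of some minimizer $x^*$.

**Theorem 3.** *Let $G,R>0$, $\kappa>1$ and $T\ge n\ge1$. For every smoothing algorithm, there is a $\kappa$-conditioned problem with $\mu=0$, $\|x^*\|\le R$ and $d\le14T$ on which*
$$\mathbb EP(\hat x)-P(x^*)=\Omega\left(\frac{GR}{\sqrt n}\min\left\{\frac1N,\frac{\kappa-1}{N^2}\right\}\right).$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\mathbb E\|x_0-x^*\|^2\le R^2$. Then RCS makes $O(n2^{S/a})$ queries, and*
$$\mathbb EP(\tilde x_S)-P(x^*)\le164\cdot2^{-S}\,\frac{\kappa GR}{\sqrt n}.$$
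*With a budget of $T$ queries, its error is therefore $O\big(\kappa GR/(\sqrt n\,N^a)\big)$.*

For $N\le\kappa$, the lower bounds are attained by ordinary smoothing. This determines the best possible worst-case error.

**Corollary 1.** *Let $\kappa\ge2$ and $T\ge n$. Over $\kappa$-conditioned problems of unrestricted dimension, the minimax expected error of smoothing algorithms is*
$$\Theta\left(\frac{G^2}{\mu n}\min\left\{\frac1{N^2},\frac{\kappa^2}{N^4}\right\}\right)\quad\text{if }\mu>0,\qquad\Theta\left(\frac{GR}{\sqrt n}\min\left\{\frac1N,\frac\kappa{N^2}\right\}\right)\quad\text{if }\mu=0,\ \|x^*\|\le R.$$

The rates of CNS are thus optimal for about $\kappa$ passes, and their squares are optimal afterwards. Table 1 summarizes the dependence on $T$.

*Table 1: Rates on $\kappa$-conditioned problems, for fixed $n$ and $\kappa>1$.*

| strongly convex | CNS, non-accel. | CNS, accel. | RCS, non-accel. | RCS, accel. | lower bound |
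|---|---|---|---|---|---|
| yes | $1/T$ | $1/T^2$ | $1/T^2$ | $1/T^4$ | $1/T^4$ |
| no | $1/\sqrt T$ | $1/T$ | $1/T$ | $1/T^2$ | $1/T^2$ |

In our hard problems, $\mathcal U$ is a known simplex with the origin as a vertex, as it is for the hinge loss. For bounded queries, the obstacle remains when $\mathcal U$ is centered at the origin.

**Proposition 1.** *Fix any $R'>0$. For algorithms whose query points have norm at most $R'$, Theorems 1 and 3 also hold with $\mathcal U=\{u:\|u\|\le G\}$.*

## Conclusion

On well-conditioned problems, the best rates obtainable from the smoothed losses (2) are $1/T^4$ with strong convexity and $1/T^2$ without it. Reversing the continuation schedule attains both, while moving the center of the smoothing term gives linear convergence in the strongly convex case. The lower bounds use dual dimension $p$ of order $T/n$, so they concern the general form (1) and not the scalar hinge or absolute loss. RCS requires an upper bound on $\kappa$, and we have not optimized its constants or evaluated it empirically.

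## Appendix: Proofs

### Proof of Theorems 1 and 3

**Construction.** Set
$$m=\lceil12N\rceil,\quad k=\min\Big\{\frac{\kappa-1}6,\frac m2\Big\},\quad\alpha=\frac1{1+k},\quad\beta=\frac k{m^{3/2}},\quad\rho=\frac1{1+\beta^2}.$$
Let $Z=1+\alpha k$ and $g=G/(2Z)$. Then $12\le m\le13N$, $\beta\le1$, $Z\le\min\{2,1+k\}$ and $g\ge G/4$. A number $h>0$ will be chosen at the end.

Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. The set $\mathcal U$ consists of the points
$$u=\frac G2\Big(q_0e_0+\sum_{j=1}^mq_j(e_0+\beta e_j)\Big),\qquad q\ge0,\quad\bar q:=\sum_{j=0}^mq_j\le1.$$
The map $q\mapsto u$ is linear and invertible, and
$$\|u\|^2=\frac{G^2}4\Big(\bar q^2+\beta^2\sum_{j\ge1}q_j^2\Big)\le G^2.\tag{5}$$
All samples use the linear function $Q(u)=g\beta hq_0$.

Split $x$ into blocks $x^{(1)},\dots,x^{(n)}\in\mathbb R^{m+1}$, so that $d=n(m+1)\le14T$. For each block and each *row* $j\in\{1,\dots,m\}$, draw a sign $\sigma_j\in\{\pm1\}$ and a level $\ell_j\in\{1,\dots,m\}$. All draws are uniform and independent. We omit the block index when possible. Put $t_j=\rho^{\ell_j}$ and
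$$B=\begin{pmatrix}\alpha&0\\ \alpha\zeta&D\end{pmatrix},\qquad\zeta_j=\frac{t_j-1}\beta,\qquad D=\mathrm{diag}(\sigma_jt_j).$$
Define
$$A_ix=\frac1ZB_ix^{(i)},\qquad r(x)=\frac\mu2\|x\|^2-\frac{g\alpha}{2n}\sum_ix_0^{(i)}.$$
Only the matrices $A_i$ are random.

**Conditioning.** We have $0\le1-t_j\le m\beta^2=k^2/m^2\le1/4$. Hence $\|\zeta\|\le m^{3/2}\beta=k$ and
$$\|D^{-1}\|\le1+\frac{4k^2}{3m^2}\le\min\Big\{\frac43,\,1+k\Big\}.$$
Separating diagonal and off-diagonal parts gives $\|B\|\le1+\alpha k=Z$ and
$$\|B^{-1}\|=\left\|\begin{pmatrix}1/\alpha&0\\-D^{-1}\zeta&D^{-1}\end{pmatrix}\right\|\le1+\frac73k.$$
Thus $Z\|B^{-1}\|\le1+k+\frac{14}3k\le\kappa$. The matrix $A$ is square and block diagonal, so its singular values lie in $[1/\kappa,1]$.

**The objective.** For a block $z=x^{(i)}$, define
$$\pi_0=\alpha z_0-\beta h,\qquad\pi_j=t_j(\alpha z_0+\beta\sigma_jz_j)\quad(1\le j\le m).$$
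Substitution gives $\langle A_ix,u\rangle-Q(u)=g\sum_{j=0}^mq_j\pi_j$. Therefore $P(x)=\frac1n\sum_i\Phi_i(x^{(i)})$, where
$$\Phi(z)=g\max\{0,\pi_0,\dots,\pi_m\}-\frac{g\alpha}2z_0+\frac{n\mu}2\|z\|^2.$$
Since $t_j\ge1/2$, we have $\max\{0,\pi_j\}\ge\frac12(\alpha z_0+\beta\sigma_jz_j)$ for $j\ge1$. Consequently,
$$\sigma_jz_j\ge0\text{ for some }j\ge1\quad\Longrightarrow\quad\Phi(z)\ge0.\tag{6}$$
All of $\pi_0,\dots,\pi_m$ vanish at $\bar z=h(\beta/\alpha,-\sigma_1,\dots,-\sigma_m)$. As $\beta/\alpha=k(1+k)/m^{3/2}\le\sqrt m$, we get
$$\|\bar z\|^2\le2mh^2,\qquad\min\Phi\le-V,\quad\text{where }V=\frac{g\beta h}2-n\mu mh^2.\tag{7}$$
If $\mu=0$, then $\bar z$ is a minimizer, because $\Phi(z)\ge\frac g2\pi_0-\frac{g\alpha}2z_0=-V$.

A good output must therefore identify the signs. The next lemma shows that a query sees only the rows whose $\pi_j$ is nearly maximal, whatever the value of $\gamma$.

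**Lemma 3.** *Let $\pi^+=\max\{0,\pi_1,\dots,\pi_m\}$. For every $\gamma>0$, the maximizer in (2) has $q_j=0$ for each $j\ge1$ with $\pi_j\le\rho\pi^+$.*

*Proof.* Let $\nu=\gamma G^2/(4g)$. By (5), $q$ maximizes
$$\sum_{j\ge0}q_j\pi_j-\frac\nu2\Big(\bar q^2+\beta^2\sum_{j\ge1}q_j^2\Big)$$
subject to $q\ge0$ and $\bar q\le1$. Let $\vartheta\ge\nu\bar q$ be the sum of $\nu\bar q$ and the multiplier of the last constraint. The optimality conditions give
$$\nu\beta^2q_j=\max\{0,\pi_j-\vartheta\}\qquad(j\ge1).$$
Thus $\pi_j\le\vartheta+\nu\beta^2\bar q\le\vartheta/\rho$ for all $j\ge1$, and so $\vartheta\ge\rho\pi^+$. The claim follows from the last display. ∎

Suppose that $(\sigma_j,\ell_j)$ is known for a set of rows that includes every $j$ with $\pi_j>\rho\pi^+$. Maximizing (2) with $q_j=0$ on the remaining rows then gives the true maximizer. This determines the value and the gradient $g\sum_jq_j\nabla\pi_j$.

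**Answering the queries.** Fix the random seed of the algorithm. We expose the rows gradually. Initially every row is *hidden* and has a counter $L_j=1$. To *test* a hidden row, we check whether $\ell_j=L_j$. If so, we reveal $(\sigma_j,\ell_j)$, and the row is no longer hidden. Otherwise, we increase $L_j$ by one.

Consider a query to sample $i$, with block $z$. The *height* of a hidden row of this block is $\rho^{L_j}(\alpha z_0+\beta|z_j|)$. Since $\ell_j\ge L_j$, the value $\pi_j$ is at most the positive part of the height. We process the query in two steps.

1. While some hidden row of the block has positive height, test one of greatest height. Stop as soon as a test reveals a row with $\sigma_jz_j=|z_j|$, and call this a *success*.
2. After a success, test each remaining hidden row of the block once.

If there is no success, every hidden row ends with $\pi_j\le0$. If there is a success at height $\tau>0$, the revealed row has $\pi_j=\tau$, so $\pi^+\ge\tau$. At that moment all hidden heights are at most $\tau$, and after the second step they are at most $\rho\tau$.

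In both cases, every hidden row of the block has $\pi_j\le\rho\pi^+$. By Lemma 3, the answer is determined by the test outcomes. The same is then true of all later queries and of $\hat x$.

Each test is chosen from earlier outcomes and inspects one row. Hence, conditionally on all outcomes so far, the hidden signs and levels are independent, with $\sigma_j$ uniform on $\{\pm1\}$ and $\ell_j$ uniform on $\{L_j,\dots,m\}$. Each test in the first step therefore succeeds with conditional probability at least $1/(2m)$, and that step makes at most $2m$ tests in expectation. The second step makes at most $m$. The total number $W$ of tests thus satisfies $\mathbb EW\le3mT$.

**The error.** Let $Y$ be the number of rows, over all blocks, that are hidden at the end. A revealed row was tested exactly $\ell_j$ times, so the sum of all $nm$ levels is at most $W+mY$. This sum has mean $nm(m+1)/2$. Hence
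$$\mathbb EY\ge\frac{nm}2-3T\ge\frac{nm}4.$$
In expectation, at least $n/4$ blocks thus contain a hidden row. Given the test outcomes, $\hat x$ is fixed and each hidden sign is uniform. By (6), each such block has $\Phi_i(\hat x^{(i)})\ge0$ with conditional probability at least $1/2$. For $V>0$, (7) now gives
$$\mathbb E[P(\hat x)-P(x^*)]\ge V/8.$$
This holds for every seed. After averaging over the seed, it holds for at least one fixed choice of signs and levels.

If $\mu>0$, take $h=g\beta/(4n\mu m)$. Then
$$V=\frac{g^2}{16n\mu}\Big(\frac k{m^2}\Big)^2.$$
If $\mu=0$, take $h=R/\sqrt{2nm}$. The minimizer with blocks $\bar z$ has norm at most $R$, and
$$V=\frac{gR}{2\sqrt{2n}}\cdot\frac k{m^2}.$$
Finally, $g\ge G/4$ and $k/m^2\ge\min\{1/(26N),\,(\kappa-1)/(1014N^2)\}$. Both theorems follow. ∎

### Proof of Proposition 1

Keep the construction above, and write $Q(u)=\langle v,u\rangle$. There are finitely many choices of signs and levels. We may therefore enlarge $R'$ so that it also bounds $\|x^*\|$ for each of them. Let $M=R'+\|v\|$. Replace the dual domain by the ball of radius $G$, and replace $Q$ by $Q+M\,\mathrm{dist}(\cdot,\mathcal U)$, where $\mathcal U$ is the original simplex.

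Suppose $\|x\|\le R'$, so that $\|A_ix-v\|\le M$. For $u$ in the ball, let $u^\circ$ be its projection onto $\mathcal U$. Then
$$\langle A_ix-v,u\rangle-M\|u-u^\circ\|\le\langle A_ix-v,u^\circ\rangle.$$
Moreover, $\|u^\circ\|\le\|u\|$ because $0\in\mathcal U$. The maxima in (1) and (2), and the unique maximizer in (2), are thus unchanged at $x$. At other points the losses can only increase. The answers and the optimal value are therefore the same as before, and the error of any output is at least as large. ∎

### Proof of Lemma 1

Let $x=\mathrm{prox}_{P/\lambda}(c)$, $x'=\mathrm{prox}_{\tilde P_\gamma/\lambda}(c)$ and $z=x'-x$. Let $u_i'$ be the maximizer in (2) at $x'$, so that $\|u'\|\le\sqrt n\,G$. Subtracting the optimality conditions for $x$ and $x'$ gives
$$\tfrac1nA^T(u'-u)+(\xi'-\xi)+\lambda z=0,\tag{8}$$
where each $u_i$ is a maximizer in (1) at $x$, $\xi\in\partial r(x)$ and $\xi'\in\partial r(x')$.

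The point $u_i'$ also maximizes $\langle A_ix'-\gamma u_i',\cdot\rangle-Q_i(\cdot)$ over $\mathcal U$. Adding the two maximality inequalities for $u_i$ and $u_i'$ gives
$$\langle u_i'-u_i,\;A_iz-\gamma u_i'\rangle\ge0\qquad\text{for every }i.\tag{9}$$

*Case 1.* There is $w$ with $Aw=u'$ and $\|w\|\le\kappa\|u'\|\le\Lambda$. Summing (9) gives $\langle A^T(u'-u),z-\gamma w\rangle\ge0$. By (8), $A^T(u'-u)=-n(\mu+\lambda)z$. Hence $\|z\|^2\le\gamma\langle z,w\rangle$, and $\|z\|\le\Lambda\gamma$.

*Case 2.* We use the sign-pattern argument known from weighted least squares (Stewart 1989; Todd 1990). Say that $y$ *conforms to* $y'$ if every nonzero $y_j$ satisfies $y_jy_j'>0$. Let $\mathcal C$ be the polyhedron of all $w$ such that $w$ conforms to $z$ and $Aw-\gamma u'$ conforms to $Az-\gamma u'$. It contains $z$.

If $y$ is a recession direction of $\mathcal C$, then $y$ conforms to $z$ and $Ay$ conforms to $Az-\gamma u'$. By (9) with $p=1$, we have $\langle u'-u,Ay\rangle\ge0$. Separability gives $(\xi_j'-\xi_j)z_j\ge0$ for each $j$, so $\langle\xi'-\xi+\lambda z,y\rangle>0$ unless $y=0$. Taking the inner product of (8) with $y$ shows that $y=0$. Thus $\mathcal C$ is a polytope.

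A vertex of $\mathcal C$ solves $d$ independent equations of the forms $w_j=0$ and $A_iw=\gamma u_i'$. The coordinates not set to zero, if any, equal $\gamma A'^{-1}$ times a subvector of $u'$, for a nonsingular square submatrix $A'$. Every vertex therefore has norm at most $\Lambda\gamma$, and so does $z$. ∎

### Proof of Lemma 2

Let $f=\frac1n\sum_if_i$, $\eta=R/(G\sqrt{T_0})$ and $z_0=x_0$. For $t=0,\dots,T_0-1$, draw $i$ uniformly and set
$$\nabla_t=\nabla\tilde f_{i,\eta}(z_t),\qquad z_{t+1}=\mathrm{prox}_{\eta r}(z_t-\eta\nabla_t).$$
Write $d_t=\|z_{t+1}-z_t\|$. Optimality of $z_{t+1}$ and $\|\nabla_t\|\le G$ give
$$\langle\nabla_t,z_t-x^*\rangle+r(z_{t+1})-r(x^*)\le\frac{\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2-d_t^2}{2\eta}+Gd_t.$$
By convexity and the smoothing bound, the conditional mean of the inner product is at least $f(z_t)-f(x^*)-\eta G^2/2$. Also $f(z_{t+1})\le f(z_t)+Gd_t$ and $2Gd_t-d_t^2/(2\eta)\le2\eta G^2$. Hence
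$$0\le\mathbb EP(z_{t+1})-P(x^*)\le\frac{\mathbb E\|z_t-x^*\|^2-\mathbb E\|z_{t+1}-x^*\|^2}{2\eta}+3\eta G^2.$$
Summing shows that $\mathbb E\|z_t-x^*\|^2\le7R^2$ for all $t\le T_0$. It also shows that the average expected error of $z_1,\dots,z_{T_0}$ is at most $3.5\,GR/\sqrt{T_0}$. By convexity, their mean $\tilde x_0$ satisfies both claims. ∎

### Proof of Theorem 4

For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Put $\lambda_0=\lambda_1/8$, and for $0\le s\le S$ let
$$\delta_s=4^{1-s}R,\qquad\Delta_s=\Lambda\delta_s/n,\qquad\epsilon_s=\lambda_s\delta_s^2.$$
Then $\epsilon_s=2^{-s}\epsilon_0$ and $\Delta_s=2^{S-s}\epsilon_s\ge\epsilon_s$. For $s\ge1$, we have $\Lambda\gamma_s=\delta_s/2$. Since $\Lambda^2\ge nG^2$, we also have $\gamma_sG^2/2\le\Delta_s/4$.

We compare the iterates with proximal points of the unsmoothed objective. Let $y_0=x^*$ and $v_0=0$. For $s\ge1$, let
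$$y_s=\mathrm{prox}_{P/\lambda_s}(\tilde x_{s-1}),\qquad v_s=\lambda_s(\tilde x_{s-1}-y_s).$$
Thus $v_s\in\partial P(y_s)$ for all $s$. We prove by induction that
$$\|\tilde x_s-y_s\|_{L^2}\le\delta_s,\qquad\|v_s\|_{L^2}\le8\lambda_s\delta_s,\qquad\mathbb E[P(\tilde x_s)-P(y_s)]\le33\Delta_s.\tag{10}$$
Lemma 2 gives (10) for $s=0$. Assume it for $s-1$, and let $x_s^*$ minimize $H_s$.

*Initial distance.* We have $y_{s-1}=\mathrm{prox}_{P/\lambda_s}(y_{s-1}+v_{s-1}/\lambda_s)$. As proximal maps are nonexpansive,
$$\|y_{s-1}-\mathrm{prox}_{P/\lambda_s}(y_{s-1})\|\le\|v_{s-1}\|/\lambda_s.$$
The map $x\mapsto x-\mathrm{prox}_{P/\lambda_s}(x)$ is also nonexpansive. Hence
$$\|\tilde x_{s-1}-y_s\|_{L^2}\le\|\tilde x_{s-1}-y_{s-1}\|_{L^2}+\frac{\|v_{s-1}\|_{L^2}}{\lambda_s}\le2\delta_{s-1}=8\delta_s.\tag{11}$$
This proves the second claim in (10). Assumption 1 gives $\|x_s^*-y_s\|\le\delta_s/2$, and so
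$$\frac{\mathbb E\|\tilde x_{s-1}-x_s^*\|^2}{n\gamma_s}\le\frac{(8.5\,\delta_s)^2}{n\gamma_s}\le145\Delta_s.$$

*Initial gap.* By (3) and the subgradient inequality at $y_{s-1}$,
$$H_s(x_s^*)\ge P(y_{s-1})+\langle v_{s-1},\tilde x_{s-1}-y_{s-1}\rangle-\frac{\|v_{s-1}\|^2}{2\lambda_s}-\frac{\Delta_s}4.$$
By the induction hypothesis and Cauchy–Schwarz, the two middle terms have total mean at least $-8\epsilon_{s-1}-4\epsilon_{s-1}=-24\epsilon_s$. Since $H_s(\tilde x_{s-1})\le P(\tilde x_{s-1})$,
$$\mathbb E[H_s(\tilde x_{s-1})-H_s(x_s^*)]\le33\Delta_{s-1}+24\epsilon_s+\Delta_s/4\le157\Delta_s.$$

*Output of the stage.* Assumption 2 and the choice of $K_s$ give
$$\mathbb E[H_s(\tilde x_s)-H_s(x_s^*)]\le302\,C_0\Delta_s/K_s^a\le\epsilon_s/8.$$
As $H_s$ is $\lambda_s$-strongly convex, $\|\tilde x_s-x_s^*\|_{L^2}\le\delta_s/2$. Together with $\|x_s^*-y_s\|\le\delta_s/2$, this proves the first claim. Using (3), $H_s(x_s^*)\le H_s(y_s)$ and (11),
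$$\mathbb EP(\tilde x_s)\le\mathbb EH_s(\tilde x_s)+\frac{\Delta_s}4\le\mathbb EP(y_s)+32\epsilon_s+\frac{\epsilon_s}8+\frac{\Delta_s}4.$$
This proves the third claim and completes the induction.

*Final error.* By the definition of $y_s$,
$$P(y_s)\le P(y_{s-1})+\frac{\lambda_s}2\|y_{s-1}-\tilde x_{s-1}\|^2.$$
The last term has mean at most $8\epsilon_s$. Summing over $s$ and applying (10) at $s=S$, we obtain
$$\mathbb EP(\tilde x_S)-P(x^*)\le8\epsilon_0+33\Delta_S\le41\cdot2^{-S}\Delta_0=164\cdot2^{-S}\,\frac{\kappa GR}{\sqrt n}.$$
The number of queries is $n+O(n\sum_sK_s)=O(n2^{S/a})$. For a budget $T\ge n$, take the largest $S\ge0$ that fits. ∎

### Proof of Theorem 2 and Corollary 1

We first record the standard rate of ordinary smoothing in the form we need. Suppose $\mathbb E\|x_0-x^*\|^2\le R^2$, and compute $\tilde x_0$ by Lemma 2 with $T_0=n$. Given $K\ge1$, set
$$\epsilon=\frac{GR}{\sqrt n\,K},\qquad\gamma=\frac\epsilon{G^2},\qquad\lambda=\frac\epsilon{R^2},\qquad H=\tilde P_\gamma+\frac\lambda2\|\cdot-\tilde x_0\|^2.$$
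Evaluating $H$ at $x^*$ gives $\mathbb EH(x_H)\le P(x^*)+3.5\epsilon$. By (3), it follows that $\mathbb E\|x_H-\tilde x_0\|^2\le8R^2$. Also $\mathbb E[H(\tilde x_0)-H(x_H)]\le(4K+\frac12)\epsilon$.

Since $R^2/(n\gamma)=K^2\epsilon$, an accelerated solver with parameter $K$ has error at most $13C_0\epsilon$ in $H$. Its error in $P$ is then at most $(13C_0+4)\epsilon$. Thus $T\ge n$ queries suffice for error $O(GR/(\sqrt n\,N))$, where Lemma 2 alone is used if the budget does not allow $K=1$. With Theorems 3 and 4 and Lemma 1, this proves Corollary 1 for $\mu=0$.

Next, for every $\theta\ge1$, expected error $GR/\theta$ can be reached with either of the query counts
$$O\Big(n\big(\kappa\theta/\sqrt n\big)^{1/a}\Big)\qquad\text{or}\qquad O(\sqrt n\,\theta).\tag{12}$$
For $\theta>\sqrt n$, these follow from Theorem 4 and the preceding argument, respectively. For $\theta\le\sqrt n$, use Lemma 2 with $T_0=\lceil16\theta^2\rceil$. Then $T_0=O(n(\theta/\sqrt n)^2)$, which is within both counts.

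Now let $r$ be $\mu$-strongly convex, and start from $x_0=\arg\min r$. The set $\partial r(x^*)$ contains a vector of norm at most $G$. Hence $\|x_0-x^*\|\le G/\mu$ and $P(x_0)-P(x^*)\le G^2/\mu$.

In round $j=0,1,\dots,J$, apply (12) from the previous output, with $R_j=2^{-j}G/\mu$ and $\theta_j=8\cdot2^j$. The expected error after this round is at most
$$\frac{GR_j}{\theta_j}=\frac{G^2}{8\mu4^j}=\frac\mu2R_{j+1}^2.$$
By strong convexity, $R_{j+1}$ is a valid distance bound for the next round.

The costs grow geometrically. Their sum is $O(n(\kappa2^J/\sqrt n)^{1/a})$ for the first count in (12), and $O(\sqrt n\,2^J)$ for the second. Taking the largest $J$ that fits the budget gives the respective errors
$$O\Big(\frac{\kappa^2G^2}{\mu nN^{2a}}\Big)\qquad\text{and}\qquad O\Big(\frac{G^2}{\mu nN^2}\Big).$$
If no round fits, the corresponding expression is $\Omega(G^2/\mu)$, and we output $x_0$. The first bound is Theorem 2. The two bounds with $a=2$, together with Theorem 1 and Lemma 1, prove Corollary 1 for $\mu>0$. ∎

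## References

Allen-Zhu, Z. 2018a. Katyusha: The first direct acceleration of stochastic gradient methods. *Journal of Machine Learning Research* 18. arXiv:1603.05953.

Allen-Zhu, Z. 2018b. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *NeurIPS*.

Allen-Zhu, Z., and Hazan, E. 2016. Optimal black-box reductions between optimization objectives. In *NIPS*.

Bach, F. 2021. On the effectiveness of Richardson extrapolation in data science. *SIAM Journal on Mathematics of Data Science* 3(4).

Becker, S.; Bobin, J.; and Candès, E. J. 2011. NESTA: A fast and accurate first-order method for sparse recovery. *SIAM Journal on Imaging Sciences* 4(1).

Defazio, A.; Bach, F.; and Lacoste-Julien, S. 2014. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *NIPS*.

Feldman, V.; Koren, T.; and Talwar, K. 2020. Private stochastic convex optimization: Optimal rates in linear time. In *STOC*.

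Guzmán, C., and Nemirovski, A. 2015. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31(1).

Li, M.; Grigas, P.; and Atamtürk, A. 2022. New penalized stochastic gradient methods for linearly constrained strongly convex optimization. arXiv:2202.07155.

Loginov, T.; Gasnikov, A.; Dorn, Y.; Shestakov, A.; Tupitsa, N.; Osmanov, O.; and Dvinskikh, D. 2026. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

Nemirovsky, A. S., and Yudin, D. B. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Mathematical Programming* 103(1).

Ouyang, Y., and Xu, Y. 2021. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming* 185.

Stewart, G. W. 1989. On scaled projections and pseudoinverses. *Linear Algebra and its Applications* 112.

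Todd, M. J. 1990. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research* 38(6).

Tseng, P. 1991. Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. *SIAM Journal on Control and Optimization* 29(1).

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *NIPS*.

Xu, Y.; Yan, Y.; Lin, Q.; and Yang, T. 2016. Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$. In *NIPS*.

Zheng, S.; Zhang, R.; and Kwok, J. T. 2016. Fast nonsmooth regularized risk minimization with continuation. In *AAAI*. arXiv:1602.07844.
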